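# A Definite Bound for the Switching Rate of Successive Approximation from a Polyhedron

Claude

*Autonomous unpublished manuscript*

Let $K$ be a polyhedron in $\mathbb R^n$. Xu's successive approximate algorithm finds the point of $K$ nearest to the origin by following the field $-x$, projected on the tangent cones of $K$. Its number of steps has a definite bound that does not depend on the shape of $K$. For other fields, such as the gradient field of a constrained least squares problem, faces can be revisited and Xu's argument fails. We prove that a bound of the same kind still holds on every finite time interval. Suppose the field is continuous and piecewise affine, with linear parts of norm at most $\Lambda$, and a trajectory uses $m$ pairs (face, affine piece) during a time $T$. Then it consists of at most
$$(2n)^{Cn}\,m^{6n+10}\,(1+\Lambda T)$$
analytic arcs, where $C$ is an absolute constant. No symmetry, nondegeneracy or angle condition is needed. The exponent of $m$ must grow linearly with $n$. In every odd dimension $n\ge3$, and for arbitrarily large $m$, there are least squares trajectories with $\Lambda T\le1$ and at least $c_nm^{(n-1)/2}$ arcs, where $c_n>0$.

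## 1. INTRODUCTION

Let $K\subset\mathbb R^n$ be a nonempty intersection of $r$ closed half-spaces. Dykstra's algorithm converges geometrically to the best approximation from $K$, with constants that depend on the problem (Deutsch and Hundal [1]). Xu [2] introduced a finite method, the successive approximate algorithm, and bounded its number of steps by $\sum_{j<n}\binom rj$. This bound holds however degenerate $K$ is and however small its angles are.

From its first boundary point on, Xu's polygon is a trajectory of
$$x'=\text{the projection of }g(x)\text{ on the tangent cone of }K\text{ at }x\tag{1.1}$$
with $g(x)=-x$. A constant $g$ gives the gravitational method of Chang and Murty [3], which can need exponentially many steps [4]. In both cases each face carries a number that changes monotonically from step to step, so no face is used twice.

This fails for a general least squares problem, where $g(x)=Q(\bar x-x)$ and $Q$ is a Gram matrix. The motion within one face is still given by an explicit formula, but a face may recur many times. The natural measure of work is then the number of arcs.

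Much is known about the finiteness of this number. For piecewise analytic, complementarity and conewise linear systems on bounded time intervals, see Sussmann [5], Shen and Pang [6], and Çamlıbel, Pang, and Shen [7]. Shen [8] obtained bounds that are uniform over families of Lipschitz piecewise affine systems, under uniformity conditions on the polyhedral subdivisions. Closest to our setting, Langlois, Onwunta, and Darbon [9] proved by contradiction that the trajectory of a convex quadratic program has finitely many arcs on the whole half-line. Related finiteness results for gradient trajectories appear in [10, 11]. To our knowledge, these results do not give what Xu's theorem gives, namely an explicit count that is independent of the geometry of $K$.

We prove such a count on finite time intervals, for every continuous piecewise affine field. It is linear in the length of the interval. For an affine field it is singly exponential in the size of the problem. We also show that the exponent of the number of faces used has the right order.

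The proof attaches to almost every moment a finite list of signs, called its type. If two moments have the same type, then all inequalities that caused a switch between them can be moved, with small relative errors, to a single point. There they are contradictory, for the same reason that Xu's algorithm cannot cycle. Hence the trajectory between the two moments is one arc, and it remains to count types. The tools are classical: Pólya's factorization [12], Markov's inequality, and the argument of Thom's lemma [13]. The main difficulty is to keep the errors relative when the velocity jumps at the two moments have very different sizes.

## 2. MAIN RESULTS

Write
$$K=\{x\in\mathbb R^n\mid\langle x,f_\nu\rangle\le c_\nu,\ \nu=1,\dots,r\}.$$
For $x\in K$, let $N(x)$ be the convex cone generated by the $f_\nu$ whose constraints are active at $x$. For a nonempty face $F$, let $\Pi_F$ be the orthogonal projection on the subspace parallel to $F$.

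Let $g:\mathbb R^n\to\mathbb R^n$ be continuous and agree at every point with one of the maps
$$g_i(x)=A_ix+b_i,\qquad \|A_i\|\le\Lambda,\qquad i=1,\dots,\ell .$$
Then $g$ is $\Lambda$-Lipschitz. A *trajectory* is a locally absolutely continuous curve in $K$ such that
$$x'(t)\in g(x(t))-N(x(t))\quad\text{for almost every }t\ge0.\tag{2.1}$$

We use the following standard facts [14, Chap. III]. There is exactly one trajectory from each point of $K$, and it is locally Lipschitz. Its right derivative $v(t)$ exists for every $t$ and is the element of least norm of $g(x(t))-N(x(t))$; this is (1.1). The distance between two trajectories grows by at most the factor $e^{\Lambda t}$ in time $t$.

**DEFINITION.** A *mode* is a pair $(F,i)$. It is *used* at time $t$ if $x(t)$ lies in the relative interior of $F$ and $g(x(t))=g_i(x(t))$. An *arc* is a closed time interval on which
$$x(t)\in F,\qquad x'(t)=\Pi_F\,g_i(x(t))$$
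for one fixed mode. We denote by $k(T)$ the least number of arcs covering $[0,T]$.

On an arc, the trajectory solves a linear differential equation with constant coefficients.

**THEOREM 1.** *There is an absolute constant $C$ such that every trajectory using at most $m$ modes on $[0,T]$ satisfies*
$$k(T)\le(2n)^{Cn}\,m^{6n+10}\,(1+\Lambda T).\tag{2.2}$$
*One may always take $m=\ell\sum_{j\le n}\binom rj\le \ell(r+1)^n$.*

The linear growth in $T$ cannot be removed in this generality. For $K=\mathbb R^2$, the nonzero solutions of $x_1'=x_2$, $x_2'=-x_1-\max(x_1,0)$ are periodic and switch twice in each period.

For the application to best approximation, put $B=(2n)^{Cn}(r+1)^{n(6n+10)}$.

**COROLLARY.** *Let $Q$ be symmetric with eigenvalues in $[\lambda,\kappa\lambda]$, where $\lambda>0$. Let $g(x)=Q(\bar x-x)$, let $x^*$ be the best approximation of $\bar x$ from $K$ in the norm $\langle Q\,\cdot,\cdot\rangle^{1/2}$, and put $R=\|x(0)-x^*\|$.*

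(i) *For $0<\varepsilon<1$, the error $\|x(t)-x^*\|$ is at most $\varepsilon R$ after at most $B(1+\kappa\log(1/\varepsilon))$ arcs.*

(ii) *Suppose in addition that strict complementarity holds with margin $\mu>0$. That is, the hyperplanes of the constraints inactive at $x^*$ are at distance at least $\mu$ from $x^*$, and $g(x^*)+w\in N(x^*)$ whenever $w\in\operatorname{span}N(x^*)$ and $\|w\|\le\kappa\lambda\mu$. Then $[0,\infty)$ is covered by at most*
$$1+B\bigl(2+\kappa\log^+(2R/\mu)\bigr)$$
*arcs. On the last one, $x(t)$ lies in the smallest face containing $x^*$.*

When $Q$ is a multiple of the identity, the number of arcs is at most the number of faces used. The next theorem shows that an arbitrarily small perturbation of $Q$ can raise it to a power of that number whose exponent is proportional to $n$.

**THEOREM 2.** *Let $L,M$ be positive integers, $n=2L+1$, $r=L(M+3)+1$, and $\varepsilon>0$. There are a polyhedron in $\mathbb R^n$ with $r$ constraints, a symmetric positive definite $Q$ with $\|Q\|<\varepsilon$ and condition number less than $1+\varepsilon$, a point $\bar x$, and a trajectory of $g(x)=Q(\bar x-x)$ which uses $m$ faces on $[0,1]$, such that*
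$$m\le2^{3L+1}(LM+1),\qquad k(1)\ge 2M^L/n .$$
*In particular $k(1)\ge c_nm^{(n-1)/2}$, where $c_n>0$ depends only on $n$.*

By Theorem 1, $m\to\infty$ in these examples as $M\to\infty$ with $L$ and $\varepsilon$ fixed.

## 3. PROOF OF MAIN RESULTS

Call $t\in(0,T)$ *regular* if $x$ is differentiable at $t$. For each regular $t$, choose a mode $\sigma(t)=(F,i)$ used at $t$. The velocity at $t$ is parallel to $F$, while $N(x(t))$ is orthogonal to $F$. Hence
$$x'(t)=\Pi_Fg_i(x(t)).\tag{3.1}$$

For faces $G,F$ put
$$q_{GF}(z)=\|\Pi_Gz\|^2-\|\Pi_Fz\|^2-\|\Pi_Gz-\Pi_Fz\|^2=2\langle\Pi_Gz-\Pi_Fz,\Pi_Fz\rangle .\tag{3.2}$$
The *transition polynomials* of an ordered pair of modes $\sigma=(G,i)$, $\tau=(F,j)$ are
$$q_{GF}(g_i(x))\qquad\text{and}\qquad-\|g_i(x)-g_j(x)\|^2 .$$
Given a time interval, we write $\sigma\to\tau$ if both polynomials are nonnegative at $x(t)$ for some $t$ in that interval.

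The first lemma takes the place of Lemma 7 of [2]. It does not assume that the number of switches is finite.

**LEMMA 1.** *Let $t_0<t_1$ be regular with $\sigma(t_0)=\sigma(t_1)$, and let $S$ be the set of modes $\sigma(t)$ for regular $t\in[t_0,t_1]$. Then the relation $\to$ for this interval makes $S$ a strongly connected directed graph.*

*Proof.* Comparing $x$ with its time translates gives $\|v(s)\|\le e^{\Lambda(s-t)}\|v(t)\|$ for $s\ge t$. Every limit point of $v(s)$ as $s\downarrow t$ belongs to $g(x(t))-N(x(t))$. By uniqueness of the element of least norm, $v$ is right continuous.

Fix $t\in[t_0,t_1]$ and put $z=g(x(t))$. There are finitely many modes, so $t$ has a neighborhood $U$ with the following property: every mode chosen in $U$ on one side of $t$ is chosen arbitrarily near $t$ on that side. Let $s\le t\le s'$ be regular times in $U\cap[t_0,t_1]$, with $\sigma(s)=(G,i)$ and $\sigma(s')=(F,j)$. Passing to the limit in (3.1) gives
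$$g_i(x(t))=g_j(x(t))=z,\qquad \Pi_Gz\in z-N(x(t)),\qquad \Pi_Fz=v(t).$$
Since $v(t)$ has least norm in the convex set $z-N(x(t))$, we have $q_{GF}(z)\ge0$. Thus $\sigma(s)\to\sigma(s')$.

Now let $a\in[t_0,t_1]$ be regular. Suppose some regular time in $[a,t_1]$ has a mode that is not reachable from $\sigma(a)$, and let $t$ be the infimum of such times. The preceding paragraph gives an edge from a reachable mode to an unreachable one, which is impossible. So every mode of $S$ is reachable from $\sigma(t_0)$, and $\sigma(t_1)=\sigma(t_0)$ is reachable from every mode of $S$. ∎

We fix the constants
$$d=\binom{n+2}2,\qquad\Gamma=8(8n^2)^{2n},\qquad\alpha=\frac1{10^3m^6},\qquad\delta=\frac{\alpha}{10^6d^2\Gamma^2}.\tag{3.3}$$
Until the end of Lemma 5, the time interval is $[0,1]$ and $\Lambda\le\delta$.

Fix a mode $\sigma_*=(E,i_*)$ and write $g_*=g_{i_*}$. A *free solution* is a solution in $\mathbb R^n$ of
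$$\xi'=\Pi_Eg_*(\xi).$$
It need not stay in $K$. Let $\beta_0=0$, and let $\beta_1,\dots,\beta_n$ be the eigenvalues of $\Pi_EA_{i_*}$, so that $|\beta_i|\le\delta$. With $D=d/dt$, put
$$\chi_1(D)=\prod_{i=0}^n(D-\beta_i),\qquad\chi_2(D)=\prod_{0\le i\le j\le n}(D-\beta_i-\beta_j).$$
By the Cayley–Hamilton theorem, $\chi_1(D)$ annihilates every affine function of a free solution. Likewise $\chi_2(D)$, which has order $d$, annihilates $w\circ\xi$ for every polynomial $w$ of degree at most two.

**LEMMA 2.** *There are smooth positive functions $\omega_0,\dots,\omega_{d-1}$ on $[0,1]$, with $\omega_j^d\le1.1$, such that the quasi-derivatives*
$$u^{[0]}=u,\qquad u^{[j+1]}=(u^{[j]})'/\omega_j$$
*have the following properties.*

(i) *For $j<d$, $u^{[j]}$ is a combination of $u,u',\dots,u^{(j)}$ whose coefficients have moduli summing to at most $2$.*

(ii) *$(w\circ\xi)^{[d]}=0$ for every free solution $\xi$ and every polynomial $w$ of degree at most two.*

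(iii) *There are real functions $\varphi_1,\dots,\varphi_n$ with the following property. For each such $w$ and each $j<d$, there is a polynomial of degree at most $2d^2$ in $2n+1$ variables whose value at $(\xi(t),t,\varphi_1(t),\dots,\varphi_n(t))$ has the sign of $(w\circ\xi)^{[j]}(t)$, for all $\xi$ and $t$.*

*Proof.* We keep track of the constants in Pólya's factorization [12]. Let $e_0,\dots,e_{d-1}$ be the solutions of $\chi_2(D)u=0$ whose Wronskian matrix $Y(t)=(e_i^{(j)}(t))_{j,i}$ is the identity at $0$. Note that $e_0=1$.

The lower coefficients of $\chi_2$ have moduli summing to at most $(1+2\delta)^d-1\le4d\delta$. Hence $\|Y(t)-e^{tZ}\|\le12d\delta$, where $Z$ is the upper shift matrix. The leading blocks of $e^{tZ}$ have inverses of norm at most $e$. So the leading $j\times j$ block $Y_j$ of $Y$ satisfies $\|Y_j^{-1}\|\le3$ and $\det Y_j>0$.

Put $L_0u=u$, $L_d=\chi_2(D)$, and for $0<j<d$,
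$$L_ju=u^{(j)}-(e_0^{(j)},\dots,e_{j-1}^{(j)})\,Y_j^{-1}\,(u,\dots,u^{(j-1)})^{\mathsf T}.$$
Then $L_j$ is the unique monic operator of order $j$ annihilating $e_0,\dots,e_{j-1}$. Since $e^{tZ}$ is upper triangular, the lower coefficients of $L_j$ have modulus at most $36d\delta$.

The operator $DL_j-L_{j+1}$ has order at most $j$ and annihilates $e_0,\dots,e_{j-1}$. It therefore equals $\nu_jL_j$ for a function $\nu_j$. Comparing coefficients gives $|\nu_j|\le72d\delta$ and $\nu_0=0$. Put
$$\rho_j(t)=\exp\Bigl(-\int_0^t\nu_j\Bigr)\quad(j<d),\qquad\rho_d=1,\qquad\omega_j=\rho_j/\rho_{j+1}.$$
Then $u^{[j]}=\rho_jL_ju$. This gives (i), (ii), and the bound on $\omega_j$.

The functions $e^{\beta_1t},\dots,e^{\beta_nt}$ are linear combinations of $n$ real functions $\varphi_i$, because nonreal eigenvalues come in conjugate pairs. Every real solution of $\chi_2(D)u=0$ is a real polynomial of degree at most $d+1$ in $t$ and the $\varphi_i$.

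Finally, $(\det Y_j)L_j(w\circ\xi)$ is the Wronskian of $e_0,\dots,e_{j-1},w\circ\xi$. The entries of its last column are fixed polynomials of degree at most two in $\xi(t)$. This proves (iii). ∎

**LEMMA 3.** *Let $y_1,y_2$ be vector functions annihilated by $\chi_1(D)$, and let $J\subset[0,1]$ be a closed interval of length $h>0$. Then for $j<d$,*
$$\max_J\bigl|\langle y_1,y_2\rangle^{[j]}\bigr|\le\Gamma h^{-j}\max_J\|y_1\|\,\max_J\|y_2\|.$$

*Proof.* Rescale $J$ to length one, which does not increase the $|\beta_i|$. Let $y$ be one of the two functions, and put $H=\max_{j\le n}4^j\|y^{(j)}\|_\infty$. Since $(1+4\delta)^n-1\le8n\delta\le1$, the differential equation gives by induction
$$4^j\|y^{(j)}\|_\infty\le8n\delta H\qquad(j>n).$$

Markov's inequality states that $\|P'\|_\infty\le2n^2\|P\|_\infty$ for a polynomial of degree at most $n$ on an interval of length one. Applying it repeatedly to the Taylor polynomial of $y$ of degree $n$, we get
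$$H\le(8n^2)^n(\|y\|_\infty+16n\delta H).$$
Thus $4^j\|y^{(j)}\|_\infty\le2(8n^2)^n\|y\|_\infty$ for all $j$. Now apply Leibniz's rule, undo the rescaling, and use Lemma 2(i). ∎

The next lemma is a perturbed form of Thom's lemma. In part (ii) the error vanishes to a prescribed order at the endpoint where the signs are exact.

**LEMMA 4.** *Form quasi-derivatives on $[0,1]$ with any smooth positive weights satisfying $\omega_j^d\le1.1$. Let $u^{[d]}=0$ and $\eta>0$, and suppose there are $\epsilon_j=\pm1$ with*
$$\epsilon_ju^{[j]}(0)\ge0,\qquad\epsilon_ju^{[j]}(1)\ge-\frac{\eta}{2d}\qquad(j<d).$$

(i) *For $j<d$ we have $\epsilon_ju^{[j]}\ge-\eta$ on $[0,1]$, and every value of $u^{[j]}$ is within $\eta$ of the interval between $u^{[j]}(0)$ and $u^{[j]}(1)$.*

(ii) *Suppose $1\le j_0\le d$ and $|u^{[j]}(1)|>2\eta$ for all $j<j_0$. Then there is a monotone function $\tilde u$ with $\epsilon_0\tilde u\ge0$ and $|u(s)-\tilde u(s)|\le2\eta s^{j_0}$ on $[0,1]$.*

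*Proof.* Put $\omega=1.1^{1/d}$ and $\epsilon_d=1$. Let $a_j$ be the maximum of the negative part of $\epsilon_ju^{[j]}$, so that $a_d=0$. On any subinterval, $\epsilon_{j+1}u^{[j]}$ decreases by at most $\omega a_{j+1}$. So the values of $u^{[j]}$ are within $\omega a_{j+1}$ of the interval between its end values. It follows that $a_j\le\eta/(2d)+\omega a_{j+1}$, whence $a_j\le0.55\eta$. This proves (i).

For (ii), define $\psi$ by $\psi^{[j_0]}=1$ and $\psi^{[j]}(0)=0$ for $j<j_0$. Then $0\le\psi^{[j]}(s)\le2s^{j_0-j}$ for $j\le j_0$. Put $\tilde u=u+\epsilon_{j_0}\eta\psi$. By (i), $\epsilon_{j_0}\tilde u^{[j_0]}\ge0$ everywhere. For $j<j_0$, the function $\epsilon_j\tilde u^{[j]}$ is nonnegative at both endpoints. By descending induction on $j$, it is monotone and hence nonnegative everywhere. ∎

We now define types. For a mode $\sigma=(F,i)$ put
$$\Delta_\sigma(x)=\bigl((\Pi_F-\Pi_E)g_*(x),\ g_i(x)-g_*(x)\bigr)\in\mathbb R^{2n},\qquad p_\sigma=\|\Delta_\sigma\|^2 .$$
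Let $\Theta=\{1+i/(d+1)\mid 1\le i\le d+1\}$. Let $\mathcal W$ be the list of the polynomials
$$p_\tau,\qquad p_\tau-p_\sigma,\qquad\theta p_\tau-p_\sigma,\qquad e+\theta\alpha p_\tau .\tag{3.4}$$
Here $\theta\in\Theta$, the modes $\sigma,\tau$ range over the modes used, and $e$ ranges over the transition polynomials of all ordered pairs of modes used. The list depends on $\sigma_*$ and has at most $5dm^3$ members.

Let $t$ be regular with $\sigma(t)=\sigma_*$, and let $\xi$ be the free solution with $\xi(t)=x(t)$. The *type* of $t$ consists of $\sigma_*$ and the signs, in $\{-,0,+\}$, of all the numbers
$$(w\circ\xi)^{[j]}(t),\qquad w\in\mathcal W,\quad 0\le j<d.$$

**LEMMA 5.** *If two regular times $t_0<t_1$ have the same type, then $[t_0,t_1]$ is an arc.*

*Proof.* Let $\sigma_*$ be their common mode, and let $S$ be as in Lemma 1. Choose $\tau\in S$ maximizing $p_\tau(x(t_0))$, and write $p=p_\tau$. The signs of $p_\tau-p_\sigma$ belong to the type, so $\tau$ is also a maximizer at $x(t_1)$.

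Parametrize $[t_0,t_1]$ affinely by $s\in[0,1]$, reversing the direction if necessary, so that in the new parameter
$$p(x(0))\le p(x(1)).\tag{3.5}$$
Let $h=dt/ds$, so $0<|h|\le1$. Quasi-derivatives with respect to $s$, formed with the same weights, are $h^j$ times the old ones. Thus the signs at the two endpoints still agree, and Lemma 3 holds in the new parameter.

(a) *Comparison with a free solution.* Let $\xi$ and $\hat\xi$ be the free solutions with $\xi(0)=x(0)$ and $\hat\xi(1)=x(1)$. Define the nondecreasing function
$$V(s)=\max_{0\le s'\le s}\ \max_{\sigma\in S}\|\Delta_\sigma(\xi(s'))\|.$$
When the mode is $(F,i)$, equation (3.1) gives
$$(x-\xi)'=h\bigl[\Pi_FA_i(x-\xi)+\Pi_F(g_i-g_*)(\xi)+(\Pi_F-\Pi_E)g_*(\xi)\bigr].$$
By Gronwall's inequality,
$$\|x(s)-\xi(s)\|\le2V(s),\qquad\|\hat\xi(s)-\xi(s)\|\le3V(1).\tag{3.6}$$
If $V(1)=0$, then $x=\xi$ stays in $K\cap\operatorname{aff}E=E$, and the lemma holds. Otherwise we dilate the space so that $V(1)=1$, and seek a contradiction.

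From now on we use only polynomials formed from modes of $S$. Each member of (3.4), and each transition polynomial, is a combination of functions $\langle Wz(x),z(x)\rangle$ whose coefficients have moduli summing to at most $3$. Here $z$ is affine and $3\delta$-Lipschitz, $W$ is symmetric, and
$$\|W\|\le2,\qquad\|Wz(\xi(s))\|\le6V(s).$$
For the squared norms, take $W=I$. For $q_{GF}\circ g_i$, take $z=g_i$ and $W=(I-\Pi_G+\Pi_F)(\Pi_G-\Pi_F)$, and note that $\|(\Pi_G-\Pi_F)g_i(\xi)\|\le3V$.

We use the identity $\langle W\hat z,\hat z\rangle-\langle Wz,z\rangle=\langle W(\hat z+z),\hat z-z\rangle$. Together with (3.6), it gives for each of these polynomials $w$
$$|w(x(s))-w(\xi(s))|\le500\,\delta V(s)^2 .\tag{3.7}$$
Together with (3.6) and Lemma 3, it also gives, for $j<d$,
$$\bigl|(w\circ\hat\xi)^{[j]}(1)-(w\circ\xi)^{[j]}(1)\bigr|\le500\,\Gamma\delta=\frac{\eta}{2d},\qquad\text{where }\eta=\frac{\alpha}{1000\,d\,\Gamma}.$$
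Since the two types agree, Lemma 4 applies to $w\circ\xi$ for each $w$ in (3.4). When $(w\circ\xi)^{[j]}(0)=0$, either sign $\epsilon_j$ may be taken.

(b) *A lower bound for $V$.* Put $P=p\circ\xi$. By Lemma 4(i), (3.5) and (3.7), for every $\sigma\in S$,
$$p_\sigma\circ\xi\le P+\eta\le\max\{P(0),P(1)\}+2\eta\le P(1)+3\eta .$$
As $V(1)=1$, this yields $P(1)\ge0.9$. Hence $p(x(1))>0$, and equality of types gives $P(0)>0$. In particular $V>0$ on $[0,1]$.

Let $j_0$ be the least index with $|P^{[j_0]}(1)|<0.1$. Then $1\le j_0\le d$. We claim that $|P^{[j]}(0)|\ge0.1$ for some $j\le j_0$. Otherwise $|P^{[j_0]}|\le0.1+\eta$ on $[0,1]$, by Lemma 4(i) or because $P^{[d]}=0$. Repeated integration would then give $P(1)\le1.1\,(0.1+\eta)\sum_j1/j!<0.9$, a contradiction.

The index $j$ so obtained is less than $d$. Apply Lemma 3 on $[0,s]$ with $y_1=y_2=\Delta_\tau\circ\xi$. It gives $0.1\le\Gamma s^{-j}V(s)^2$. Therefore
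$$2\eta s^{j_0}\le\zeta V(s)^2,\qquad\text{where }\zeta=20\Gamma\eta=\frac{\alpha}{50d}.\tag{3.8}$$

Call a polynomial $w$ of (3.4) *firm* if $|(w\circ\xi)^{[j]}(1)|>2\eta$ for all $j<j_0$. By Lemma 4(ii) and (3.8), we have the following.

> $(*)$ If $w$ is firm and $w(x(0))\ne0$, then $w\circ\xi$ differs pointwise by at most $\zeta V^2$ from a monotone function that never has the sign opposite to that of $w(x(0))$.

The polynomial $p$ is firm. Moreover, for fixed $\sigma$ and $e$, each of the two families $\theta p-p_\sigma$ and $e+\theta\alpha p$, $\theta\in\Theta$, has a firm member. Indeed, $|P^{[j]}(1)|\ge0.1$ for $j<j_0$. So each such $j$ excludes only an interval of values $\theta$ of length at most $40\eta/\alpha<1/(d+1)$. Thus at most $d$ of the $d+1$ values are excluded.

(c) *The function $P$ is comparable to $V^2$.* We show that
$$P(s)\ge V(s)^2/3,\qquad0\le s\le1.\tag{3.9}$$
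Each $\theta p-p_\sigma$ is positive at $x(0)$. Applying $(*)$ to a firm member, we get
$$p_\sigma\circ\xi\le2P+\zeta V^2\qquad(\sigma\in S).$$

Next apply $(*)$ to $p$. If the resulting monotone function is nonincreasing, then $P\ge0.9-2\zeta$, and (3.9) follows from $V\le1$. If it is nondecreasing, then $P(s')\le P(s)+2\zeta V(s)^2$ for $s'\le s$. Hence $V(s)^2\le2P(s)+5\zeta V(s)^2$, which again gives (3.9).

(d) *Moving the transitions to one point.* Let $e$ be a transition polynomial of an edge of the graph on $S$. We claim that
$$e(x(0))\ge-2\alpha\,p(x(0)).\tag{3.10}$$
Choose $\theta\in\Theta$ so that $w=e+\theta\alpha p$ is firm. If (3.10) fails, then $w(x(0))<0$, and $(*)$ gives $w\circ\xi\le\zeta V^2$. By (3.7) and (3.9), for every $s$,
$$e(x(s))\le\Bigl(-\frac\alpha3+\zeta+500\,\delta\Bigr)V(s)^2<0 .$$
This contradicts the definition of an edge.

(e) *The contradiction.* Evaluate everything at $x(0)$, where $p>0$. Put
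$$\vartheta=m\sqrt{2\alpha}<\frac1{20m^2}.$$
By (3.10), the values of the affine pieces at the two ends of an edge differ by at most $\sqrt{2\alpha p}$. By Lemma 1, it follows that $\|g_i-g_*\|\le\vartheta\sqrt p$ for every mode $(F,i)\in S$. Consequently the face $F_\tau$ of $\tau$ satisfies
$$\|(\Pi_{F_\tau}-\Pi_E)g_*\|^2\ge p/2.\tag{3.11}$$

For an edge $(G,i)\to(F,j)$, maximality of $p$ gives $\|(\Pi_G-\Pi_F)g_*\|\le2\sqrt p$. Hence $|q_{GF}(g_i)-q_{GF}(g_*)|\le(8\vartheta+2\vartheta^2)p$, and (3.10) gives
$$q_{GF}(g_*)\ge-10\,\vartheta p .$$

By Lemma 1 there is a closed walk through $\sigma_*$ and $\tau$ with at most $2m$ edges. Sum (3.2), with $z=g_*$, over this walk. The first two terms telescope, so
$$\sum\|(\Pi_G-\Pi_F)g_*\|^2=-\sum q_{GF}(g_*)\le20m\vartheta p<\frac pm .$$
On the other hand, the points $\Pi_Fg_*$ along the walk form a closed polygon. By (3.11), its length is at least $2\sqrt{p/2}$. By the Cauchy–Schwarz inequality, the sum of its squared sides is at least $p/m$. This contradiction proves the lemma. ∎

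*Proof of Theorem 1.* Divide $[0,T]$ into at most $1+\Lambda T/\delta$ intervals such that, after each is rescaled to $[0,1]$, the linear parts have norm at most $\delta$. Consider one of these intervals.

We use the following form of Warren's theorem [15, Theorem 6.2.1]: $s$ real polynomials of degree at most $b$ in $a\ge2$ variables have at most $(50bs)^a$ sign patterns in $\{-,0,+\}^s$. By Lemma 2(iii), the number of types is therefore at most
$$m\,(500\,d^4m^3)^{2n+1}.$$

For each type that occurs, take the closed convex hull of the times of that type. By Lemma 5 it is an arc or a single point. These finitely many closed sets contain all regular times, so they cover the interval, and the single points can be omitted. Since $1/\delta=10^9d^2\Gamma^2m^6$, we obtain
$$k(T)\le10^9d^2\Gamma^2(500\,d^4)^{2n+1}\,m^{6n+10}\,(1+\Lambda T),$$
which implies (2.2).

Finally, each nonempty face is obtained from $K$ by turning at most $n$ constraints into equations. This gives the stated value of $m$. ∎

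*Proof of the Corollary.* We have $g(x^*)\in N(x^*)$, and $N$ is monotone. Hence $\|x(t)-x^*\|\le e^{-\lambda t}R$. Theorem 1 with $\Lambda=\kappa\lambda$ gives (i).

For (ii), put $t_*=\lambda^{-1}\log^+(2R/\mu)$. For $t\ge t_*$ we have $\|x-x^*\|\le\mu/2$, so only constraints active at $x^*$ can be active at $x$. Let $w$ be the orthogonal projection of $x-x^*$ on $\operatorname{span}N(x^*)$. Then $w$ is orthogonal to $N(x)$ and has nonpositive inner product with every element of $N(x^*)$. The margin assumption gives $\langle w,g(x^*)\rangle\le-\kappa\lambda\mu\|w\|$. Therefore, almost everywhere,
$$\langle w,w'\rangle=\langle w,g(x)\rangle\le-\tfrac12\kappa\lambda\mu\|w\| .$$
So $w=0$ from the time $T=t_*+1/(\kappa\lambda)$ on, and $[T,\infty)$ is an arc in the smallest face containing $x^*$. Apply Theorem 1 on $[0,T]$. ∎

*Proof of Theorem 2.* We first construct a triangular system, in which each coordinate is driven by the earlier ones. We then obtain it as a limit of least squares trajectories.

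(a) *The triangular system.* Order the coordinates as $y_0,u_1,y_1,\dots,u_L,y_L$. Put
$$\rho=\frac1{2(M+1)},\qquad s_i=i\rho,\qquad\gamma_j=(4/\rho)^j,\qquad z_j=\tfrac12-y_{j-1}.$$
The polyhedron is given by the $3L+1$ bounds $y_j\ge0$ and $0\le u_j\le\frac14$, together with the $LM$ constraints
$$y_j\ge1-16\rho^{-2}\,(u_j-2s_iz_j+s_i^2),\qquad1\le j\le L,\quad1\le i\le M.\tag{3.12}$$
Assign each constraint to the last coordinate that occurs in it.

In the triangular system, $y_j$ has drift $-\gamma_j$ and $u_j$ has drift $2\gamma_{j-1}z_j$. Each coordinate is reflected at the constraints assigned to it, with no reaction on earlier coordinates. We start from $y_0=1$ and, for $j\ge1$, from $y_j=0$, $u_j=\frac14$.

In a *pulse*, $y_j$ rises monotonically from $0$ to $1$ and then falls monotonically to $0$ with speed at most $\gamma_j$. The last part of the fall, from $\frac12$ to $0$, is called a *sweep*. We require that during a sweep the speed is exactly $\gamma_j$ and no constraint (3.12) assigned to $y_j$ is active. The motion $y_0=1-t$ on $[0,1]$ is a pulse without its rising part.

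Suppose that $y_{j-1}$ consists of pulses and vanishes between them. While $y_{j-1}$ falls from $1$ to $\frac12$, the drift of $u_j$ is nonpositive and has integral at most $-\frac14$. Thus $u_j=0$ when the sweep begins, and $u_j=z_j^2$ during the sweep. Afterwards $u_j=\frac14$ until $y_{j-1}$ again exceeds $\frac12$.

Outside the sweeps of $y_{j-1}$, we therefore have either $z_j\le0$, or $u_j=\frac14$ and $z_j\le\frac12$. In both cases $u_j-2s_iz_j+s_i^2\ge\rho^2$, so the right side of (3.12) is negative.

During a sweep of $y_{j-1}$, use $z_j\in[0,\frac12]$ as the time variable. Then $y_j$ has drift $-4/\rho$, and (3.12) becomes
$$y_j\ge1-16\rho^{-2}(z_j-s_i)^2 .$$
So $y_j$ follows the $i$th parabola from $z_j=s_i-\rho/4$ to $z_j=s_i+\rho/8$. It leaves the parabola along the tangent at height $\frac34$, and reaches $0$ at $z_j=s_i+5\rho/16$. Hence $y_j$ makes $M$ pulses in the interior of each sweep of $y_{j-1}$ and vanishes otherwise.

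By induction, $y_L$ makes $M^L$ pulses. Also, whenever a constraint (3.12) assigned to $y_j$ is active, all of $y_0,\dots,y_{j-1}$ are in sweeps. It follows that *at most one of the constraints (3.12) is active at any time*.

(b) *Approximation by least squares trajectories.* Rename the coordinates $x_1,\dots,x_n$, in the same order, and let $\phi_i$ be the drift of $x_i$. It is constant or an affine function of $x_{i-1}$. For small $\vartheta>0$, give $\mathbb R^n$ the inner product $\sum_i\vartheta^ix_i\tilde x_i$. Let $g$ be the negative gradient, in this inner product, of
$$-\sum_i\vartheta^ix_i\phi_i(x)+\tfrac12\vartheta^{1/4}\sum_i\vartheta^ix_i^2 .$$
Below, $L$ and $M$ are fixed and $\vartheta\to0$. In orthonormal coordinates the Hessian is $Q=\vartheta^{1/4}I+O(\vartheta^{1/2})$. So $Q$ is positive definite, its norm tends to $0$, and its condition number tends to $1$. In the original coordinates, the $i$th component of $g$ is $\phi_i+O(\vartheta^{1/4})$ on bounded sets.

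Follow the trajectory of $g$ from the same initial point, up to time $1$ or until some coordinate differs by $1$ from the triangular solution. Write the normal term in (2.1) with measurable nonnegative multipliers. Normalize them so that a constraint with multiplier $\pi$ contributes $\pm\pi$ to the velocity of its own coordinate. A constraint (3.12) then contributes $O(\vartheta)\pi$ to earlier coordinates, and a bound contributes nothing to them.

All constraints assigned to $y_j$ push it upward. Let $I_j(t)$ be their total contribution up to time $t$, and put $I_{L+1}=0$. Then
$$y_j(t)=y_j(0)-\gamma_jt+I_j(t)+O(\vartheta^{1/4})+O(\vartheta)I_{j+1}(t).$$
Descending induction on $j$ gives $I_j=O(1)$. Hence the total reaction on earlier coordinates is $O(\vartheta)$.

Thus each coordinate solves the same one-dimensional reflection problem as in (a), with drift and barrier determined by the earlier coordinates, and with an input error that tends uniformly to zero. Reflection at a continuous lower barrier and reflection in a fixed interval are both Lipschitz in the uniform norm [16]. By induction on the coordinates, the trajectory converges uniformly to the triangular solution. In particular, for small $\vartheta$ it is not stopped before time $1$.

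(c) *The counts.* By compactness and (a), for small $\vartheta$ at most one constraint (3.12) is active at any time. Hence $m\le2^{3L+1}(LM+1)$.

For small $\vartheta$, the coordinate $y_L$ also takes every value $c\in(\frac14,\frac34)$ at least $2M^L$ times. Cover $[0,1]$ by $k(1)$ arcs, and choose $c$ so that $y_L$ is not identically $c$ on any of them. The operator $\Pi_FQ$ has real eigenvalues. So on each arc $y_L-c$ is a nonzero exponential polynomial of order at most $n+1$ with real exponents, and it has at most $n$ zeros. Therefore $nk(1)\ge2M^L$. ∎

We end with two limits of these results. Theorems 1 and 2 determine the order of the exponent of $m$, but in terms of the number $r$ of constraints they leave a gap between exponents of order $n$ and of order $n^2$. Also, although the number of arcs of a convex quadratic program is finite on the whole half-line [9], we bound it there explicitly only under the hypotheses of part (ii) of the Corollary.
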